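\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mms}{\mathit{mms}}

\begin{document}

\title{Short Proofs of Maximin Share Guarantees on Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Indivisible goods placed on a cycle are to be divided into connected bundles
among agents with non-negative additive utilities. Lonc and Truszczynski
proved that every agent can be guaranteed $(\sqrt5-1)/2$ of her maximin share.
They raised this fraction to $3/4$ when the agents have at most three different
utility functions, and to $5/6$ when there are three agents. We give short,
self-contained proofs of these results, based on one lemma about the moving
knife procedure. In the general case our proof gives the larger fraction $2/3$.
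For rational utilities, all the allocations can be found in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

In a fair division problem, a set of indivisible goods must be shared among $n$
agents who may value them differently. A standard measure of what an agent
deserves is her \emph{maximin share}, introduced by Budish \cite{Budish}. It is
the value she can secure by dividing the goods into $n$ bundles and taking the
worst one. It is not always possible to give all agents their maximin shares
at once \cite{PW}, so one asks what fraction of the share can be guaranteed.

Bouveret, Cechl\'arov\'a, Elkind, Igarashi and Peters \cite{BCEIP} placed the
goods on the nodes of a graph and required all bundles to be connected. They
showed that the full share can be guaranteed on trees but not on cycles. Lonc
and Truszczynski \cite{LT} then studied cycles in depth. Their main result is
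that, for non-negative additive utilities on a cycle, one can guarantee the
fraction $(\sqrt5-1)/2\approx0.618$ in general, $t/(2t-2)$ for agents of at
most $t$ types when $t\geq4$, $3/4$ for agents of at most three types, and
$5/6$ for three agents. Here a \emph{type} is a utility function. Bla\v{z}ej
\emph{et al.} \cite{BDLPR}, who obtain guarantees for further classes of
graphs, quote $(\sqrt5-1)/2$ as the bound for cycles. We know of no later
improvement or simplification.

This paper proves all four guarantees without using any result of \cite{LT}.
The only outside tool is Hall's marriage theorem. We contribute the following.

\smallskip
\noindent
1. We prove that $2/3$ can be guaranteed on a cycle for any number of agents
(Theorem \ref{general}). This implies both the bound $(\sqrt5-1)/2$ and the
bounds $t/(2t-2)$ for $t\geq4$. The proof is one application of Hall's theorem.
It needs no separate treatment of valuable goods and no choice of parameters.

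\smallskip
\noindent
2. We prove the guarantee $3/4$ for at most three types in about a page
(Theorem \ref{types}). The proof in \cite{LT} fills an appendix. It develops a
calculus of ``jumps'' between splits and has nine cases, with three more in an
auxiliary lemma. Ours uses either one pass of a moving knife or the unchanged
split of one agent.

\smallskip
\noindent
3. From the same lemmas we obtain a shorter form of the proof of the guarantee
$5/6$ for three agents (Theorem \ref{three}).

\smallskip
Several ingredients come from earlier work. The moving knife is that of Dubins
and Spanier \cite{DS}, and a procedure of this kind gives the result on trees
\cite{BCEIP}. From \cite{LT} we take the reduction to regular agents, the idea
of starting the knife in the intersection of two bundles while giving priority
to the other agents, and several estimates for interleaved splits, which we
credit where they occur. Using Hall's theorem to hand out bundles that the
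remaining agents do not want goes back to Kuhn \cite{Kuhn}, and Procaccia and
Wang \cite{PW} applied this idea to maximin shares. What we add is a
description of how the knife can fail (Lemma \ref{knife}) and two extremal
choices of the place where it starts.

\section{Definitions and Basic Observations}

The goods $v_1,\ldots,v_m$ lie in this order on a cycle, and their indices are
read modulo $m$. Each of $n$ agents has a \emph{utility function} $u$, which
gives non-negative real values to the goods and is additive on sets. A
\emph{bundle} is a possibly empty set of consecutive goods. A \emph{split} is a
division of all goods into $n$ disjoint bundles, and an \emph{allocation} gives
the bundles of a split to the agents, one each. The \emph{maximin share}
$\mms(u)$ is the maximum, over all splits, of the least value of a bundle. A
split attaining it is an \emph{mms-split}. An allocation is
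\emph{$c$-sufficient} if every agent values her bundle at no less than $c$
times her maximin share. Throughout, $0<c\leq1$.

It is convenient to unroll the cycle. We regard an integer $x$ as the
\emph{position} between $v_x$ and $v_{x+1}$. For $x\leq y$, the \emph{arc}
$[x,y]$ consists of $v_{x+1},\ldots,v_y$, and its value is
\[
u(x,y)=u(v_{x+1})+\dots+u(v_y).
\]
If $y-x>m$, goods are counted with repetition. We call an agent \emph{regular}
if she is equipped with positions $\dots<z_{-1}<z_0<z_1<\dots$ such that
\[
z_{j+n}=z_j+m\quad\text{and}\quad u(z_j,z_{j+1})=1\qquad\text{for all }j.
\]
The positions $z_j$ are her \emph{cuts}, and the arcs $[z_j,z_{j+1}]$ are her
\emph{parts}. On the cycle her parts form an mms-split, and her maximin share
is $1$.

\begin{proposition}\label{regular}
If $c$-sufficient allocations exist for all collections of $n$ regular agents
of at most $t$ types, then they exist for all collections of $n$ agents of at
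most $t$ types.
\end{proposition}

\begin{proof}
If all maximin shares are $0$, any allocation will do. Otherwise, give each
agent with share $0$ the utility function of some agent with a positive share.
This is harmless, as any bundle meets her original requirement. Now fix an
mms-split for each type $u$, and divide the value of each good by the value of
the bundle of this split that contains it. The agents become regular, and the
number of types does not grow. Every divisor is at least $\mms(u)$, so a bundle
of new value at least $c$ has old value at least $c\cdot\mms(u)$.
\end{proof}

From now on all agents are regular, and agents of one type have the same cuts.
An agent \emph{accepts} an arc if it is worth at least $c$ to her, and
\emph{rejects} it otherwise. We look for an allocation in which everybody
accepts her bundle.

We say that a finite family of arcs can be \emph{matched} if its arcs can be
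assigned to distinct agents who accept them. Hall's theorem \cite{Hall} states
that this is possible if and only if, for every subfamily of $s$ arcs, at least
$s$ agents accept some arc of the subfamily.

\section{Approximate Maximin Share Allocations on a Cycle}

We begin with the moving knife. A \emph{sweep} from a position $x_0$ has steps
$k=1,\ldots,n-1$. In step $k$ we take the least $x_k>x_{k-1}$ such that the
\emph{piece} $P_k=[x_{k-1},x_k]$ is accepted by an agent who is still waiting,
and we give $P_k$ to one such agent. The \emph{last agent} receives
$P_n=[x_{n-1},x_n]$, where $x_n=x_0+m$.

An agent accepts her own parts. Hence, for the cuts $z_j$ of any agent who is
waiting at the beginning of step $k$,
\begin{equation}\label{pace}
x_{k-1}\leq z_j\quad\text{implies}\quad x_k\leq z_{j+1}.
\end{equation}
Number the cuts of the last agent so that $z_0\leq x_0<z_1$. By \eqref{pace},
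$x_k\leq z_{k+1}$ for all $k<n$. In particular, $x_{n-1}\leq z_n\leq x_n$, so
every sweep produces an allocation. This allocation is $c$-sufficient unless
the last agent rejects $P_n$, in which case we say that the sweep \emph{fails}.

\begin{lemma}\label{knife}
Suppose that a sweep fails. Let $u$ be the utility function of the last agent,
and number her cuts as above. Then $z_k<x_k\leq z_{k+1}$ for $0\leq k\leq n$,
and the numbers $f_k=u(z_k,x_k)$ satisfy
\[
1-c<f_k\leq1,\qquad f_0=f_n<c,\qquad u(P_k)=1-f_{k-1}+f_k\quad(k\geq1).
\]
In particular, her cut $z_1$ lies strictly inside $P_1$.
\end{lemma}

\begin{proof}
If she accepts $[x_k,z_{k+1}]$ for some $k<n-1$, then $x_{k+1}\leq z_{k+1}$, so
she accepts $[x_{k+1},z_{k+2}]$ as well. But she rejects $[x_{n-1},z_n]$, which
lies in $P_n$. Thus she rejects $[x_k,z_{k+1}]$ for every $k<n$. As
$u(z_k,z_{k+1})=1$, this gives $z_k<x_k$ and $1-c<f_k\leq1$. The case $k=n$ is
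the case $k=0$ shifted by $m$, and $f_n<c$ because $[z_n,x_n]$ lies in $P_n$.
Finally, $z_k$ divides $P_k$ into arcs of values $1-f_{k-1}$ and $f_k$.
\end{proof}

This lemma is all we need for arbitrary agents.

\begin{theorem}\label{general}
For goods on a cycle and any number of agents, there is a $\frac23$-sufficient
allocation.
\end{theorem}

\begin{proof}
Let $c=\frac23$. In a failing sweep, Lemma \ref{knife} gives
$u(P_1)=(1-f_0)+f_1>\frac13+\frac13$. So it suffices to find a sweep whose last
agent rejects the first piece.

Let $y_0$ be a cut of some agent. For $k=1,\ldots,n$, let $Q_k=[y_{k-1},y_k]$
be the shortest arc starting at $y_{k-1}$ that at least one of the $n$ agents
accepts. As in \eqref{pace}, $y_k$ does not pass the $k$th cut of the chosen
agent after $y_0$, so $y_n\leq y_0+m$. If $Q_1,\ldots,Q_n$ can be matched, we
extend $Q_n$ to $y_0+m$ and are done.

Otherwise, let $Q_a,\ldots,Q_b$ be a shortest run of consecutive arcs that
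cannot be matched. Each arc is accepted by somebody, so $a<b$. By Hall's
theorem, there is a set $J\subseteq\{a,\ldots,b\}$ such that at most $|J|-1$
agents accept an arc with index in $J$. Since the run is shortest, $J$ contains
both $a$ and $b$, and $Q_a,\ldots,Q_{b-1}$ can be matched. In such a matching,
the $|J|-1$ arcs with indices in $J\setminus\{b\}$ use up all agents who accept
an arc with index in $J$. Hence every unmatched agent rejects $Q_a$.

Nobody accepts a proper initial segment of any $Q_k$. Therefore the matching
forms the first $b-a\leq n-1$ steps of a sweep from $y_{a-1}$. Complete this
sweep in any way. Its last agent is unmatched, so she rejects the first piece.
\end{proof}

We turn to agents of at most three types. If $n\geq3$, we can divide them into
exactly three non-empty \emph{classes}, each consisting of agents of one type.
We then speak of the cuts and the parts of a class. Two classes are
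\emph{linked} if some arc lies in a part of each of them and is accepted by at
least one agent, who may belong to any class. The next two lemmas deal with
linked and unlinked classes in turn.

\begin{lemma}\label{linked}
Let $X,Y,Z$ be the classes, with $X$ and $Y$ linked. There is a sweep with the
following properties. Its first piece lies in a part of $X$ and in a part of
$Y$. If it fails, then the last agent belongs to $Z$, and she accepts only the
$|Z|-1$ pieces given to the other agents of $Z$.
\end{lemma}

\begin{proof}
Let $[x_0,y]$ be an arc that links $X$ and $Y$. Sweep from $x_0$, giving each
piece to an agent of $Z$ whenever a waiting agent of $Z$ accepts it. Since
$x_1\leq y$, the first piece is as required. If the sweep fails, the last agent
has a cut strictly inside $P_1$, so she belongs to $Z$. She rejects $P_n$ and
was waiting at every step, so each piece she accepts went to another agent
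of~$Z$.
\end{proof}

\begin{lemma}\label{unlinked}
\textup{(a)} If two classes are not linked, then their cuts strictly alternate,
and everybody rejects the arc from a cut of either class to the next cut of the
other.

\textup{(b)} Suppose that no two classes are linked, and let
$\dots<w_0<w_1<\dots$ be all the cuts. Then the parts of the three classes are
the arcs $[w_j,w_{j+3}]$, and everybody rejects every arc $[w_j,w_{j+2}]$.
\end{lemma}

\begin{proof}
(a) A part is accepted by its owners, so no part of one class lies in a part of
the other. Thus the classes have no common cut, and each part of one has a cut
of the other strictly inside. So the cuts alternate. The arcs in question lie
in a part of each class and are therefore rejected.

(b) By (a), between two consecutive cuts of a class there is exactly one cut of
each other class. This identifies the parts. The arc $[w_j,w_{j+2}]$ lies in
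$[w_{j-1},w_{j+2}]$ and in $[w_j,w_{j+3}]$, which are parts of different
classes.
\end{proof}

In the following proof, the estimates in Case 1 and in the last paragraph are
taken from the appendix of \cite{LT}. The argument between them replaces the
rest of that appendix.

\begin{theorem}\label{types}
For goods on a cycle and any number of agents of at most three types, there is
a $\frac34$-sufficient allocation.
\end{theorem}

\begin{proof}
Let $c=\frac34$. The case $n=1$ is trivial, and for $n=2$ one agent picks the
better of the two parts of the other. So let $n\geq3$, and form three classes.

\smallskip
\noindent
\textbf{Case 1.} No two classes are linked.

We use Lemma \ref{unlinked}(b). An agent with a cut at $w_j$ values
$[w_j,w_{j+9}]$ at $3$. If we remove either $[w_{j+2},w_{j+5}]$ or
$[w_{j+4},w_{j+7}]$ from this arc, the rest consists of three rejected arcs of
the form $[w_i,w_{i+2}]$. So the removed arc is worth more than
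$3-\frac94=\frac34$ to her. As $w_j$ ranges over her cuts, the removed arcs
range over all parts of the other two classes. Thus everybody accepts every
part, and we may hand out the parts of any one class arbitrarily.

\smallskip
\noindent
\textbf{Case 2.} Some two classes are linked.

Name the classes $X,Y,Z$ so that $X$ and $Y$ are linked and, subject to this,
$|Z|$ is as small as possible. Assume also that $|X|\leq|Y|$. We may suppose
that the sweep of Lemma \ref{linked} fails. Let $\ell\in Z$ be its last agent.
We use the notation of Lemma \ref{knife} and, as $f_0=f_n$, read the indices of
$f_k$ and $P_k$ modulo $n$.

If $\ell$ rejects $P_k$, then $f_k<f_{k-1}-\frac14$. All the numbers $f_k$ lie
in $(\frac14,1]$, so she never rejects three cyclically consecutive pieces. She
therefore accepts at least $n/3$ pieces. Hence $|Z|>n/3$, and so $|X|<|Z|$.

We claim that \emph{if $P_k$ is given to an agent of a class $W\in\{X,Y\}$ that
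is not linked to $Z$, then $\ell$ accepts $P_{k+1}$.} She rejects $P_k$, and
rejecting $P_{k+1}$ too would give $f_{k-1}>f_{k+1}+\frac12>\frac34$. So it is
enough to show that $f_{k-1}<\frac34$. For $k=1$ this is in Lemma \ref{knife}.
For $k\geq2$, number the cuts $a_j$ of $W$ so that $P_1$ lies in $[a_0,a_1]$.
Then $a_0<z_1<a_1$, so by Lemma \ref{unlinked}(a),
\begin{equation}\label{alternate}
a_{j-1}<z_j<a_j\qquad\text{for all }j.
\end{equation}
We have $x_1\leq a_1$, and the recipient of $P_k$ waits until step $k$, so
\eqref{pace} gives $x_{k-1}\leq a_{k-1}$. Thus
$f_{k-1}\leq u(z_{k-1},a_{k-1})<\frac34$, again by Lemma \ref{unlinked}(a).
This proves the claim.

Since $|X|<|Z|$, the choice of $Z$ shows that $Y$ is not linked to $Z$. Agent
$\ell$ accepts only $|Z|-1$ pieces, so the claim gives $|Y|<|Z|$. By the choice
of $Z$ again, $X$ is not linked to $Z$ either. Applying the claim to both
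classes, we get $|X|+|Y|<|Z|$.

We now discard the sweep and hand out the parts of $Z$. Consider an agent of
$X\cup Y$, with her cuts numbered as in \eqref{alternate}. She values
$[a_{j-1},a_{j+2}]$ at $3$ and rejects both $[a_{j-1},z_j]$ and
$[z_{j+2},a_{j+2}]$. So $[z_j,z_{j+2}]$ is worth more than $\frac32$ to her.
She thus accepts one of any two consecutive parts of $Z$, and so at least $n/2$
of the $n$ parts on the cycle. As $|X|+|Y|<n/2$, the agents of $X\cup Y$ can
pick distinct accepted parts one after another. The agents of $Z$ take the
rest.
\end{proof}

An example from \cite{LT} shows that $\frac34$ cannot be increased, even for
two types. Take twelve goods and six agents. For three agents the values are
$3,3,1,2,2,1$, repeated twice, and for the other three they are $3,1,2,2,1,3$,
repeated twice. All maximin shares equal $4$. A bundle worth more than $3$ has
at least two goods, so a better allocation would use one of the two splits into
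pairs. In each of them, one type values only two pairs above $3$.

Next we treat three agents. The heavy parts in the proof are the ``significant
bundles'' of \cite{LT}, and the two inequalities condense the two cases
considered there.

\begin{theorem}\label{three}
For goods on a cycle and three agents, there is a $\frac56$-sufficient
allocation.
\end{theorem}

\begin{proof}
Let $c=\frac56$, let each agent form a class, and suppose that no
$c$-sufficient allocation exists. Every agent accepts a bundle of every split,
since the three values add up to $3$. By Lemma \ref{linked} with $|Z|=1$, no
two classes are linked, so Lemma \ref{unlinked}(b) applies.

The parts of an agent cannot be matched. Hence each of the other two agents
accepts just one of them, and it is the same one for both. Call this part
\emph{heavy}. It is worth more than $3-2c=\frac43$ to both of them. Let the
heavy parts start at $w_{h_0},w_{h_1},w_{h_2}$, where $h_i\equiv i\pmod3$. Each
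of $h_1-h_0$, $h_2-h_1$ and $h_0-h_2$ is $1$, $4$ or $7$ modulo $9$. They are
not all $7$, because their sum is $0$. Since $w_{j+9}=w_j+m$, we can therefore
shift the indices so that $[w_0,w_3]$ is heavy, and so is $[w_1,w_4]$ or
$[w_4,w_7]$.

Let $u$ be the utility function of the agent with a cut at $w_2$. Her values
for these two heavy parts add up to more than $\frac83$. However,
\begin{align*}
u(w_0,w_3)+u(w_1,w_4)&=u(w_0,w_2)+u(w_1,w_3)+u(w_2,w_4)<3c=\tfrac52,\\
u(w_0,w_3)+u(w_4,w_7)&\leq u(w_0,w_2)+u(w_2,w_5)+u(w_5,w_7)<1+2c=\tfrac83,
\end{align*}
a contradiction.
\end{proof}

This constant is also optimal, by another example from \cite{LT}. On nine
goods, the utility functions
\[
(0,3,1,3,1,3,0,2,2),\quad(2,2,0,3,1,3,1,3,0),\quad(1,3,2,3,0,3,2,3,1)
\]
have maximin shares $5$, $5$ and $6$. The values are integers, so an agent who
gets more than $\frac56$ of her share gets all of it, which takes at least
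three goods. In each of the three splits into triples, two agents need the same
triple.

Lonc and Truszczynski derive the constant $(\sqrt5-1)/2$ from a bound that
depends on $n$ \cite[Theorem 4.4]{LT}. That bound exceeds $\frac23$ only for
$n\in\{2,3,5,7\}$. None of our theorems uses it, but we include it so that
these cases are covered too. The argument is theirs, shortened by Lemma
\ref{knife}.

\begin{proposition}
Let $d\geq n\geq2$ be integers, let $h=\lceil n^2/d\rceil$, and let
$c=\min\left(\frac nd,\frac n{n+h-2}\right)$. For goods on a cycle and $n$
agents, there is a $c$-sufficient allocation.
\end{proposition}

\begin{proof}
If somebody accepts a single good, a sweep with this good as its first piece
cannot fail, as no cut lies strictly inside it. Otherwise, list the $n^2$ cuts
on the cycle in order, with multiplicities, and divide the cycle at every $h$th
entry. This gives at most $d$ arcs, each with at most $h-1$ cuts strictly
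inside. One of them is worth at least $n/d\geq c$ to some agent. Sweep from its
start, giving priority to the owners of the cuts strictly inside it. If the
sweep fails, the last agent is one of these owners, so she accepts at most
$h-2$ pieces. Each of them is worth less than $2c$ to her, since she rejects
both its final good and the rest of it. Summing over all pieces gives
$n<c(n+h-2)\leq n$, a contradiction.
\end{proof}

Finally, for rational utilities all these allocations can be computed in
polynomial time. A maximin share is the value of one of $O(m^2)$ bundles. To
test a candidate value $q>0$, we try each of the $m$ starting positions and
repeatedly cut off the shortest arc worth at least $q$, checking whether $n$
such arcs fit on the cycle. This yields the mms-splits needed in Proposition
\ref{regular}. After that, the proofs require only sweeps, inspections of the
$O(m^2)$ bundles, and $O(n^2)$ bipartite matching computations.

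\section{Conclusions}

When a moving knife fails on a cycle, it has stopped once in each part of the
last agent, each time after passing more than $1-c$ of the value of that part.
Together with a suitable starting position, this fact gives the approximation
guarantees of \cite{LT} and raises the general one to $2/3$.

The best fraction that can be guaranteed on cycles for arbitrary agents with
additive utilities thus lies between $2/3$ and $3/4$. Lonc and Truszczynski
conjecture that it is $3/4$, and we do not settle this. The proof of Theorem
\ref{general} uses the inequality $2(1-c)\geq c$. For $c>2/3$, Lemma
\ref{knife} no longer rules out a failing sweep whose last agent rejects the
first piece.

\begin{thebibliography}{9}

\bibitem{BDLPR}
V. Bla\v{z}ej, M. D\c{e}bski, Z. Lonc, M. Piecyk, P. Rz\c{a}\.{z}ewski,
On approximate MMS allocations on restricted graph classes,
arXiv:2508.06343, 2025.

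\bibitem{BCEIP}
S. Bouveret, K. Cechl\'arov\'a, E. Elkind, A. Igarashi, D. Peters,
Fair division of a graph, in: Proceedings of IJCAI 2017, 135--141.

\bibitem{Budish}
E. Budish, The combinatorial assignment problem: approximate competitive
equilibrium from equal incomes, Journal of Political Economy 119 (2011),
1061--1103.

\bibitem{DS}
L. E. Dubins, E. H. Spanier, How to cut a cake fairly,
American Mathematical Monthly 68 (1961), 1--17.

\bibitem{Hall}
P. Hall, On representatives of subsets,
Journal of the London Mathematical Society 10 (1935), 26--30.

\bibitem{Kuhn}
H. W. Kuhn, On games of fair division, in: Essays in Mathematical Economics in
Honor of Oskar Morgenstern, Princeton University Press, 1967, 29--37.

\bibitem{LT}
Z. Lonc, M. Truszczynski, Maximin share allocations on cycles,
arXiv:1905.03038, 2019. Journal version: Journal of Artificial Intelligence
Research 69 (2020), 613--655. Theorem numbers and descriptions of proofs refer
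to the arXiv version.

\bibitem{PW}
A. D. Procaccia, J. Wang, Fair enough: guaranteeing approximate maximin shares,
in: Proceedings of ACM EC 2014, 675--692.

\end{thebibliography}

\end{document}
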